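# Sharp Stability Guarantees of Weighted Stochastic Riccati Equations for the True System

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted stochastic Riccati (WSR) equations design controllers for linear systems with independent and identically distributed (i.i.d.) matrices by reweighting the law of the matrices. Their solutions stabilize the reweighted system. This paper determines what they guarantee for the true one.

For any positive sensitivity and any fixed reference state, the exponential risk-averse weight can turn an open-loop contraction with at least two states into a system that diverges almost surely. One additional equation, which makes the reference state follow the true closed loop, removes this defect. Every solution is then mean-square stabilizing, for every weight of mean one that is nondecreasing in the predictive cost.

For $n$ states and moments of order $p\ge2$, the best growth rate that a weight of mean one can guarantee is exactly $n^{1/2-1/p}$. A power weight attains it. Without normalization, this weight makes every solution stabilize the $p$-th moment and bounds the tail of the true cost. A solution then exists if the matrices have finite $p$-th moments and some gain achieves a rate below $n^{1/p-1/2}$. When $n$ is a power of two, no weight can improve this threshold by more than a factor of two. For finitely supported laws, linear matrix inequalities give the same stability guarantee up to any prescribed tolerance. All counterexamples use finitely supported laws.

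## 1 Introduction

Linear systems whose matrices are redrawn at every step model lossy links, random sampling periods, and signal-dependent noise. Their mean-square (MS) theory is well developed. One Riccati equation gives the optimal gain (De Koning, 1982), and stabilizing gains can be found by linear matrix inequalities (LMIs) (Hosoe and Hagiwara, 2019).

Rare large excursions are governed by higher moments. Even moments can be tested with Kronecker powers (Ogura and Martin, 2013), and other moments can be estimated (Jungers and Protasov, 2011; Ogura et al., 2016). These results analyze a given closed loop.

Ito, Fujimoto, and Tadokoro (2023), extending Ito et al. (2019), design risk-averse gains while keeping the Riccati form. Their WSR equations give more weight to matrices that make the next step expensive from a reference state. They prove that every positive definite solution stabilizes the reweighted system. For the true system, they prove MS stability when the sensitivity lies in an unspecified neighborhood of zero.

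One might expect a pessimistic weight to make the true system safer. However, a scalar weight must rank matrices that act in different directions, and emphasizing one direction can hide another. This paper asks **how much stability of the true system a weight can guarantee, and which weight guarantees it**. The contributions are as follows.

1. **Failure:** The exponential weight with a fixed reference state guarantees no finite growth rate when $n\ge2$ (Theorem 1).

2. **Repair:** With a reference state generated by the true closed loop, every nondecreasing weight of mean one guarantees MS stability, at every sensitivity (Theorem 2).

3. **Exact limit:** For $p\ge2$, the best $p$-th moment rate guaranteed by a weight of mean one is $n^{1/2-1/p}$ (Theorem 3).

4. **New control:** An unnormalized power weight guarantees $p$-th moment stability. Its equations are solvable under a stabilizability margin of $n^{1/2-1/p}$ (Theorem 4). For $n$ a power of two, every weight needs at least half of this margin (Theorem 5).

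5. **Computation:** For finitely supported laws, LMIs of order at most $2n$ reproduce the stability guarantee up to a prescribed tolerance (Theorem 6).

Several ideas come from earlier work. The power weight is a dynamic form of the change of density of Lewis (1978), now known as Lewis weights (Cohen and Peng, 2015). Lemma 3 adapts Lewis's argument to one step of control. Gaubert and Stott (2017) obtain Lyapunov matrices for switched systems as Brouwer fixed points of a map built from extremal ellipsoids, and Theorem 4 uses a fixed point in a similar way. The factor $n^{1/2-1/p}$ tends, as $p\to\infty$, to the factor $\sqrt n$ known for ellipsoidal estimates of the joint spectral radius (Blondel et al., 2005). The Hadamard reflection in Theorem 5 goes back to Sobczyk (1941). Theorem 2 has an analogue in the stabilizing effect of on-policy sampling in temporal-difference learning (Tsitsiklis and Van Roy, 1997).

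Section 2 states two problems, which Sections 3 and 4 solve. Section 5 works out an example, and Section 6 concludes. The proofs are in the Appendix.

**Notation:**

- $|x|$ is the Euclidean norm, $\|A\|$ is the operator norm, and $|x|_P^2:=x^\top Px$.
- $e_i$ is the $i$-th unit vector, and $(a)_+:=\max\{a,0\}$.
- $\mathrm E$ is the expectation under the true law, and $\|y\|_k:=(\mathrm E|y|^k)^{1/k}$.
- For a real number $p\ge2$, we put $k:=p/2$ and $d:=n^{1/2-1/p}$.

## 2 Problem setting

### 2.1 Target systems

Consider
$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
The matrices $\Lambda_t=[A_t\ B_t]$ are i.i.d. copies of $\Lambda=[A\ B]$, which has support $\mathbb S$ and finite second moments. Unlike Ito et al. (2023), we do not require a density. Finitely supported laws, such as those used in Monte Carlo design, are therefore included.

Given $Q,R\succ0$, the stage cost is $c(x,u):=x^\top Qx+u^\top Ru$, and $c_t:=c(x_t,u_t)$. For $u_t=-Lx_t$, put $F:=A-BL$ and $F_t:=A_t-B_tL$. The true $p$-th moment rate is
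$$r_p(L):=\lim_{t\to\infty}\big(\mathrm E\|F_{t-1}\cdots F_0\|^p\big)^{1/(pt)} .$$
The closed loop is exponentially stable in the $p$-th moment if and only if $r_p(L)<1$. The case $p=2$ is MS stability. Conditioning on one step at a time shows that, for $\Pi\succ0$,
$$\mathrm E|Fx|_\Pi^p\le\gamma^p|x|_\Pi^p\ \text{ for all }x\quad\Longrightarrow\quad r_p(L)\le\gamma. \tag{1}$$

### 2.2 Main problems

For $\Pi\succ0$ and a gain $L$, define the random matrix
$$M:=F^\top\Pi F+Q+L^\top RL .$$
A *weight* is a function $w(\Lambda)\ge0$ with $\mathrm Ew>0$. It may depend on $(\Pi,L)$ and on the problem data. It is *normalized* if $\mathrm Ew=1$.

**Definition 1 (WSR equations).** A *solution* is a pair $(\Pi,L)$ with $\Pi\succ0$ and $\mathrm E[w(1+\|\Lambda\|^2)]<\infty$ that satisfies
$$\Pi=\mathrm E[wM], \tag{2}$$
$$\mathrm E[w(R+B^\top\Pi B)]\,L=\mathrm E[wB^\top\Pi A]. \tag{3}$$

For normalized weights, these are the equations of Ito et al. (2023) in implicit form. They coincide with the ordinary Riccati equations for the *biased law*, which has density $w$ with respect to the true law.

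The weights below are functions of the *predictive cost*
$$J:=\operatorname{tr}(\Sigma M),$$
where $\Sigma\succeq0$ is the second moment of a reference state.

**Example 1 (Existing weights).** Ito et al. (2023) fix $\Sigma$ and use normalized weights. Their risk-sensitive linear (RSL) weight is $w\propto\exp(\theta J)$. Their robust RSL (RRSL) weight is
$$w\propto1+\frac{\theta}{1+\exp(-\alpha J+\beta\,\mathrm EJ)} .$$
Both are nondecreasing in $J$ when $\theta,\alpha\ge0$.

**Example 2 (Power weights).** Given $p\ge2$, set
$$\Sigma:=\Pi^{-1},\qquad\theta:=k-1 .$$
The *power weight* is $w=J^\theta$, and the *normalized power weight* is $w=J^\theta/\mathrm E[J^\theta]$. Here $J>0$ because $Q\succ0$. Both weights equal $1$ when $p=2$.

A guarantee is useful only if solutions exist. For normalized weights, we obtain existence from the following condition.

**Assumption 1.** The set $\mathbb S$ is compact, and every probability law on $\mathbb S$ is MS stabilizable by a gain that may depend on that law.

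**Problem 1 (Guarantee of normalized weights):** Find the least $g(n,p)$ for which some normalized weight has the following property. For all $m,Q,R$ and every law satisfying Assumption 1, a solution exists, and every solution has $r_p(L)\le g(n,p)$. Decide whether risk-averse weights attain this bound.

**Problem 2 (Design for higher moments):** Find a weight for which every solution has $r_p(L)<1$, and determine how much stabilizability its equations require.

## 3 Proposed method: solution to Problem 1

Section 3.1 treats the second moment, and Section 3.2 treats every order $p\ge2$.

### 3.1 Mean-square stability

**Theorem 1 (Destabilization by risk aversion).** Let $n\ge2$, $m=1$, $\theta>0$, $\Sigma\succ0$, and $\Gamma>1$. There exist $Q,R\succ0$ and a two-point law with $\|A\|\le1/2$ for which the following hold.

1. The WSR equations with the RSL weight have a solution.
2. Every solution has $r_p(L)\ge\Gamma$ for all $p\ge2$. Moreover, its closed loop satisfies $\liminf_t|x_t|^{1/t}\ge\Gamma$ almost surely whenever $e_1^\top x_0\ne0$.

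*Proof.* See Appendix B.

**Remark 1 (Contribution of Theorem 1).** Both the zero input and the risk-neutral controller stabilize this system, so the instability is caused by the weight. The weight concentrates on a realization that is expensive but harmless, and the gain is tuned to that realization. This is consistent with Theorem 5 of Ito et al. (2023), whose range of $\theta$ depends on the data.

The remedy is to let the reference state move to wherever the true closed loop accumulates energy.

**Definition 2 (On-policy reference).** Let $\mathbb D:=\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$, and fix a positive definite $\Sigma_0\in\mathbb D$. The *on-policy WSR equations* for $(\Pi,L,\Sigma)$, with $\Sigma\in\mathbb D$, consist of (2), (3), and
$$\Sigma=\mathcal H(\Sigma,L):=\frac{S+(1-\operatorname{tr}S)_+\,\Sigma_0}{\max\{1,\operatorname{tr}S\}},\qquad S:=\mathrm E[F\Sigma F^\top]. \tag{4}$$

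The map $\mathcal H$ propagates $\Sigma$ through the true closed loop and restores unit trace. It is continuous and takes values in $\mathbb D$, whether or not $L$ is stabilizing.

**Theorem 2 (Safety of the on-policy reference).** Let $w$ be normalized and, for each $(\Pi,L,\Sigma)$, a nondecreasing function of $J$.

1. Every solution of the on-policy WSR equations has $r_2(L)<1$ and $\tau:=1-\operatorname{tr}S>0$.
2. If $x_0$ is independent of the matrices and $\mathrm E[x_0x_0^\top]=\Sigma_0$, the true cost of such a solution is
$$\mathrm E\sum_{t\ge0}c_t=\operatorname{tr}(\Pi\Sigma_0)-\frac{\operatorname{Cov}(w,J)}{\tau}\le\operatorname{tr}(\Pi\Sigma_0).$$
3. If Assumption 1 holds and $w$ is jointly continuous in $(\Lambda,\Pi,L,\Sigma)$, a solution exists.

*Proof.* See Appendix C.

**Remark 2 (Contribution of Theorem 2).** The theorem covers the RSL and RRSL weights for all $\theta,\alpha\ge0$, with no smallness condition. The weighted cost becomes an upper bound on the true cost, and the excess is identified exactly. For $n=1$, equation (4) holds automatically, so Theorem 1 needs two states. No uniform distance between $r_2(L)$ and $1$ is asserted.

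### 3.2 Higher moments

**Theorem 3 (Exact guarantee).** For all $n\ge1$ and $p\ge2$,
$$g(n,p)=n^{1/2-1/p}.$$
More precisely, the following hold.

1. If $\mathrm E\|\Lambda\|^p<\infty$, every solution for the normalized power weight has $r_p(L)<d$. Under Assumption 1, a solution exists.
2. Let $m=n$, $Q,R\succ0$, and $\eta>0$. There is a finitely supported law satisfying Assumption 1, with $A-BL_0\equiv0$ for some gain $L_0$, such that every solution for every normalized weight has $r_p(L)>d-\eta$.

*Proof.* See Appendix D.

**Remark 3 (Contribution of Theorem 3).** The lower bound holds for all normalized weights at once, with no continuity or monotonicity condition. For $n\ge2$, the second moment is therefore the highest moment whose stability such a weight can guarantee. To go further, one must give up the condition $\mathrm Ew=1$.

## 4 Proposed method: solution to Problem 2

Section 4.1 analyzes the unnormalized power weight, and Section 4.2 turns its guarantee into a convex design.

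### 4.1 WSR equations with the power weight

Define the benchmark
$$\bar J(x_0):=\inf\sum_{t\ge0}d^{\,2(t+1)}\|c_t\|_k\in[0,\infty].$$
The infimum is over all inputs for which $u_t$ is a measurable function of $(x_0,\Lambda_0,\dots,\Lambda_{t-1})$.

**Theorem 4 (Moment stabilization).** Let $p\ge2$, $\mathrm E\|\Lambda\|^p<\infty$, and let $w=J^\theta$ be the power weight.

1. Every solution has $r_p(L)<1$. For every deterministic $x_0$, its true total cost $C:=\sum_{t\ge0}c_t$ satisfies
$$\|C\|_k\le x_0^\top\Pi x_0\le\bar J(x_0). \tag{5}$$
2. A solution exists if $\bar J(e_i)<\infty$ for $i=1,\dots,n$. In particular, one exists if $r_p(L_0)<1/d$ for some gain $L_0$.

*Proof.* See Appendix E.

**Remark 4 (Contribution of Theorem 4).** The sensitivity now has a precise meaning: the true cost has a finite moment of order $1+\theta$. By Hölder's inequality, the mean of the worst fraction $\rho$ of the outcomes of $C$ is at most
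$$\rho^{-1/(1+\theta)}\,x_0^\top\Pi x_0 .$$
Ito et al. (2023) assess the finite-horizon version of this quantity by simulation. For $p=2$, both inequalities in (5) are equalities, and the theorem reduces to the classical one.

Replacing $\Lambda$ by $\Lambda/\gamma$ gives a gain with $r_p(L)<\gamma$ for every $\gamma>d\inf_{L_0}r_p(L_0)$. The next result shows that a loss of order $d$ belongs to the Riccati form itself.

**Theorem 5 (Necessity of the margin).** Let $n=m\ge2$ be a power of two, $p\ge2$, and $\gamma>0$. There is a finitely supported law with $r_p(I)=\gamma$ for which the following holds. Every gain that satisfies (3), for any $\Pi,R\succ0$ and any weight, normalized or not, has
$$r_p(L)\ge\tfrac12\,d\,\gamma .$$

*Proof.* See Appendix F.

**Remark 5 (Contribution of Theorem 5).** For $\gamma=2/d$, no choice of weight and cost matrices stabilizes the $p$-th moment. The threshold $1/d$ in Theorem 4 is thus optimal up to a factor of two. The good gain in this example is static and linear, but no WSR equation comes within a factor $d/2$ of its rate.

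### 4.2 How to compute a gain

Suppose that $\Lambda$ takes the values $[A_i\ B_i]$ with probabilities $f_i>0$, for $i=1,\dots,N$. Keep $\theta=k-1$ and fix $\varepsilon>0$. Put $\sigma_j:=(1+\varepsilon)^j-1$, and let $h$ be the least positive integer with $\sigma_h^k\ge1/\min_if_i$. Consider the following LMIs in $Y\succ0$, $K\in\mathbb R^{m\times n}$, and $X_i\succeq0$:
$$\sum_if_iX_i\preceq Y,\qquad
\begin{bmatrix}X_i+\theta\sigma_j^kY&\sqrt{k\sigma_j^\theta}\,(A_iY-B_iK)^\top\\[2pt] \sqrt{k\sigma_j^\theta}\,(A_iY-B_iK)&Y\end{bmatrix}\succeq0, \tag{6}$$
for $1\le i\le N$ and $1\le j\le h$.

**Theorem 6 (Convex design).** Let $p\ge2$.

1. If the WSR equations with the power weight have a solution, then (6) is feasible.
2. Every feasible point gives $r_p(KY^{-1})\le1+\varepsilon$.

Consequently, for every $\gamma>d\inf_{L_0}r_p(L_0)$, the LMIs for $\Lambda/\gamma$ are feasible and give a gain whose rate for $\Lambda$ is at most $(1+\varepsilon)\gamma$.

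*Proof.* See Appendix G.

**Remark 6 (Contribution of Theorem 6).** The order $p$ need not be an integer, and the size of the LMIs does not grow with $p$. For $\varepsilon\le1$, we have $h=O(\varepsilon^{-1}\log(2/\min_if_i))$. The resulting gain need not solve the WSR equations. Their role is to prove feasibility.

## 5 Numerical example

Take the system of Appendix B with $n=2$. With equal probabilities,
$$(A,B)=(0,\,20e_1)\qquad\text{or}\qquad(A,B)=(\tfrac12I,\,e_1).$$
Let $Q=\operatorname{diag}(1,2000)$ and $R=1$. The values below follow from scalar formulas.

The risk-neutral gain is $L\approx[0.0012\ \ 0]$, and it gives $r_2=8^{-1/2}\approx0.354$.

For the RSL weight with $\theta=1$ and $\Sigma=I$, estimate (10) shows that the first realization has biased probability at most $e^{-100}$. To the digits shown, the design is that of the second realization alone:
$$\Pi_{11}\approx(1+\sqrt{65})/8,\qquad L\approx[0.2656\ \ 0].$$
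The true rate is $r_2\approx3.76$. Almost surely, a nonzero first state grows at the rate $1.116$ per step.

On the same system, Theorem 2 gives MS stabilizing solutions for the exponential weight with the on-policy reference, for every $\theta>0$. For $p=4$, the zero gain has $r_4=2^{-5/4}<1/d$. Theorem 4 therefore gives a solution for the power weight, with a stable fourth moment and a total cost of finite variance.

## 6 Conclusion

Stability of the reweighted system transfers to the true system only when the reference state is chosen appropriately. The on-policy reference transfers MS stability for every nondecreasing normalized weight. For the $p$-th moment, the reference $\Pi^{-1}$ and the power weight attain the best bound available to normalized weights, namely $n^{1/2-1/p}$. Removing the normalization gives moment stability and a bound on the tail of the true cost.

Uniqueness of solutions and convergence of fixed-point iteration for the new equations are not established here. The factor of two between Theorems 4 and 5 also remains open.

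## Appendix

### A Supporting results

**Lemma 1 (De Koning, 1982).** Suppose that a law with finite second moments is MS stabilizable. Then (2) and (3), with $w=1$ and expectations under that law, have exactly one solution. Its gain is MS stabilizing, and $x_0^\top\Pi x_0$ is the minimum expected total cost.

This result is also recalled in Lemma 3 (v)–(vii) of Ito et al. (2023).

**Lemma 2 (Existence for normalized weights).** Suppose that Assumption 1 holds. Let $w$ be normalized and jointly continuous in $(\Lambda,\Pi,L,\Sigma)$ for $\Pi\succ0$ and $\Sigma\in\mathbb D$. Then (2)–(4) have a solution. If $w$ does not involve the variable $\Sigma$, then (2) and (3) have a solution.

*Proof.* Let $v:=\operatorname{vec}\Lambda$. The second-moment matrices of $v$ under all laws on $\mathbb S$ form the compact convex set $\mathbb V:=\operatorname{conv}\{vv^\top:\Lambda\in\mathbb S\}$. The Riccati equations depend on a law only through its second moments. Lemma 1 therefore defines $(\Pi(V),L(V))$ for $V\in\mathbb V$.

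This pair is continuous in $V$. Indeed, let $V_j\to V$. For large $j$, the gain $L(V)$ stabilizes the system with moments $V_j$, and its cost matrices converge to $\Pi(V)$. By optimality, the matrices $\Pi(V_j)\succeq Q$ are bounded. Every limit point solves the Riccati equations for $V$, so it equals $\Pi(V)$. Continuity of $L(V)$ follows from (3).

Hence
$$(V,\Sigma)\mapsto\Big(\mathrm E\big[w(\Lambda;\Pi(V),L(V),\Sigma)\,vv^\top\big],\ \mathcal H(\Sigma,L(V))\Big)$$
is a continuous self-map of $\mathbb V\times\mathbb D$. Brouwer's theorem gives a fixed point, which solves (2)–(4). For the last assertion, ignore $\Sigma$. ∎

The next lemma treats one step with a given terminal matrix $P\succeq0$. In it, we write
$$M_P:=F^\top PF+Q+L^\top RL,\qquad J_P:=\operatorname{tr}(\Pi^{-1}M_P),\qquad\theta=k-1 .$$

**Lemma 3 (One step with Lewis weights).** Let $p\ge2$ and $\mathrm E\|\Lambda\|^p<\infty$.

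1. There is a pair $(\Pi(P),L(P))$, continuous in $P\succeq0$, with $\Pi\succ0$ and
$$\Pi=\mathrm E[J_P^\theta M_P],\qquad\mathrm E[J_P^\theta(R+B^\top PB)]\,L=\mathrm E[J_P^\theta B^\top PA]. \tag{7}$$
2. Every pair with $\Pi\succ0$ that satisfies (7) obeys, for all $x$ and $u$,
$$\|x^\top M_Px\|_k\le x^\top\Pi x\le d^2\,\big\|c(x,u)+|Ax+Bu|_P^2\big\|_k . \tag{8}$$

*Proof.* (1) Put $G:=\operatorname{diag}(Q,R)+\Lambda^\top P\Lambda$. For symmetric $T\succ0$ and $K\in\mathbb R^{m\times n}$, let
$$Z:=\begin{bmatrix}T\\K\end{bmatrix},\qquad\Phi(T,K):=\frac1p\,\mathrm E\big[\operatorname{tr}(Z^\top GZ)^{k}\big]-\log\det T .$$
The function $\Phi$ is strictly convex and jointly continuous in $(T,K,P)$. Since $G\succeq\operatorname{diag}(Q,R)\succ0$, each sublevel set lies in a compact subset of the domain that does not depend on $P$. Thus $\Phi$ has a unique minimizer, and the minimizer is continuous in $P$.

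At the minimizer, put $\Pi:=T^{-2}$ and $L:=-KT^{-1}$. Then $\operatorname{tr}(Z^\top GZ)=J_P$. By dominated convergence, the first term of $\Phi$ has gradient $\mathrm E[J_P^\theta G]Z$ with respect to $Z$.

Stationarity in $K$ says that the lower block of this gradient vanishes. This is the second equation in (7). The upper block then equals $WT$, where $W:=\mathrm E[J_P^\theta M_P]$. Stationarity in the symmetric matrix $T$ gives $WT+TW=2T^{-1}$. Since $T\succ0$, this Lyapunov equation has the unique solution $W=T^{-2}=\Pi$.

(2) Let $|x|_\Pi=1$. The largest eigenvalue of a positive semidefinite matrix is at most its trace, so $x^\top M_Px\le J_P$. Therefore
$$\mathrm E(x^\top M_Px)^k\le\mathrm E[J_P^\theta\,x^\top M_Px]=1,$$
which proves the left inequality by homogeneity.

For the right inequality, (7) says that $u=-Lx$ minimizes
$$\mathrm E\big[J_P^\theta\big(c(x,u)+|Ax+Bu|_P^2\big)\big]$$
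and that the minimum is $x^\top\Pi x$. Multiplying the first equation in (7) by $\Pi^{-1}$ and taking the trace gives $\mathrm EJ_P^k=n$. By Hölder's inequality, every random $y\ge0$ satisfies
$$\mathrm E[J_P^\theta y]\le n^{\theta/k}\|y\|_k=d^2\|y\|_k .$$
This proves (8). ∎

### B Proof of Theorem 1

Choose $b\ge2$ with $3b/112\ge\Gamma^2$. With equal probabilities, let
$$(A,B)=(0,\,be_1)\qquad\text{or}\qquad(A,B)=(\tfrac12I,\,e_1).$$
Set $R=1$ and $Q=\operatorname{diag}(1,\kappa I_{n-1})$, where $\kappa>0$ is chosen below. The zero gain stabilizes every law on this support, so Lemma 2 gives a solution.

Take any solution, and let $\lambda$ be the biased probability of the first realization. The biased problem splits into a controlled first coordinate and uncontrolled remaining coordinates. By the uniqueness in Lemma 1,
$$\Pi=\operatorname{diag}(\pi_1,\pi_2I_{n-1}),\qquad L=\ell e_1^\top,\qquad\ell=\frac{(1-\lambda)/2}{\pi_1^{-1}+\lambda b^2+1-\lambda}. \tag{9}$$
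We have $\pi_2\ge\kappa$ and $\pi_1\ge1$. Comparison with the zero input gives $\pi_1\le4/3$. Hence $0\le\ell\le2/7$.

Let $J^{(1)}$ and $J^{(2)}$ be the predictive costs of the two realizations. Since $\pi_1\ell^2\le1$,
$$\lambda\le e^{-\theta(J^{(2)}-J^{(1)})}\le\exp\!\big(-\theta(\kappa\Sigma_{22}/4-b^2\Sigma_{11})\big). \tag{10}$$
Choose $\kappa$ so that the right side is at most $b^{-2}$. This choice does not depend on the solution. The numerator in (9) is then at least $3/8$, and the denominator is at most $3$. Thus $\ell\ge1/8$.

In the true closed loop, the first coordinate is multiplied at each step by $-b\ell$ or by $1/2-\ell$, with equal probabilities. The geometric mean of their absolute values is at least
$$\sqrt{\frac b8\cdot\frac3{14}}\ge\Gamma .$$
The strong law of large numbers gives the almost sure assertion. Jensen's inequality gives $r_p(L)\ge\Gamma$. ∎

### C Proof of Theorem 2

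Put $Q_L:=Q+L^\top RL$. Equation (2) and the definition of $S$ give
$$\mathrm E[wJ]=\operatorname{tr}(\Pi\Sigma),\qquad\mathrm EJ=\operatorname{tr}(\Pi S)+\operatorname{tr}(Q_L\Sigma).$$
Since $\mathrm Ew=1$, subtraction yields
$$\operatorname{tr}\big(\Pi(\Sigma-S)\big)=\operatorname{tr}(Q_L\Sigma)+\operatorname{Cov}(w,J). \tag{11}$$
For an independent copy $(w',J')$, monotonicity gives $2\operatorname{Cov}(w,J)=\mathrm E[(w-w')(J-J')]\ge0$. The right side of (11) is therefore positive.

If $\operatorname{tr}S\ge1$, then (4) gives $S=(\operatorname{tr}S)\Sigma$, and the left side of (11) is nonpositive. This is a contradiction. Hence $\tau>0$, and (4) becomes
$$\Sigma-\mathrm E[F\Sigma F^\top]=\tau\Sigma_0\succ0. \tag{12}$$
It follows that $\Sigma\succ0$ and $\mathrm E[F\Sigma F^\top]\preceq(1-\delta)\Sigma$ for some $\delta\in(0,1)$. Iterating this inequality proves $r_2(L)<1$.

Iterating (12) gives $\sum_t\mathrm E[x_tx_t^\top]=\Sigma/\tau$. The true cost is thus $\operatorname{tr}(Q_L\Sigma)/\tau$. Substituting (12) into (11) proves statement 2. Statement 3 is Lemma 2. ∎

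### D Proof of Theorem 3

**Upper bound.** Put $\mu:=\mathrm EJ^\theta$. Equation (2) reads $\mathrm E[J^\theta M]=\mu\Pi$. Multiplying by $\Pi^{-1}$ and taking the trace gives $\mathrm EJ^k=n\mu$. Jensen's inequality gives $\mu\le(n\mu)^{\theta/k}$. Since $k-\theta=1$, this means $\mu\le n^\theta=d^p$.

Choose $\delta>0$ with $Q\succeq\delta\Pi$, and let $|x|_\Pi=1$. Then
$$|Fx|_\Pi^2+\delta\le x^\top Mx\le J .$$
Using $a^k+b^k\le(a+b)^k$ for $a,b\ge0$, we obtain
$$\mathrm E|Fx|_\Pi^p+\delta^k\le\mathrm E[J^\theta x^\top Mx]=\mu\le d^p .$$
By (1), $r_p(L)<d$. Under Assumption 1, the weight is continuous in $(\Lambda,\Pi,L)$, so Lemma 2 gives existence.

**Lower bound.** Fix $0<a<n$ and $\varepsilon>0$. With indices taken modulo $n$ and $i$ uniform, let
$$A=\sqrt a\,e_{i+1}e_i^\top,\qquad B=\varepsilon A .$$
The gain $L_0=I/\varepsilon$ gives $A-BL_0\equiv0$. In particular, Assumption 1 holds.

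Consider any law $(q_1,\dots,q_n)$ of the index, together with the zero input. A product of $n$ matrices is nonzero only when their indices are consecutive. By the arithmetic–geometric mean inequality,
$$\mathrm E_q|x_n|^2=a^n\Big(\prod_iq_i\Big)|x_0|^2\le(a/n)^n|x_0|^2 .$$
Also $\|A\|^2=a$. Hence the zero input has expected total cost at most $C_1|x_0|^2$, where $C_1$ depends only on $(n,a,Q)$.

Every solution for a normalized weight solves the Riccati equations of some such law $q$. By (2) and Lemma 1, $L^\top RL\preceq\Pi\preceq C_1I$. Thus $\|L\|\le C_2$, where $C_2$ depends neither on the weight nor on $\varepsilon$.

Let $\varepsilon<1/C_2$. The matrix $F=A(I-\varepsilon L)$ maps every vector to a coordinate axis. Keeping only the event $i=j$ gives
$$\mathrm E|Fe_j|^p\ge n^{-1}a^{p/2}(1-\varepsilon C_2)^p\qquad\text{for every }j .$$
Iteration from a coordinate axis yields
$$r_p(L)\ge\sqrt a\,n^{-1/p}(1-\varepsilon C_2).$$
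Choosing $a$ close to $n$, and then $\varepsilon$ small, makes this bound exceed $d-\eta$. ∎

### E Proof of Theorem 4

A solution is exactly a pair that satisfies (7) with $P=\Pi$.

**Stability and the left inequality in (5).** By (8),
$$\big\|c(x,-Lx)+|Fx|_\Pi^2\big\|_k\le|x|_\Pi^2. \tag{13}$$
If $Q\succeq\delta\Pi$ with $\delta>0$, this gives $\mathrm E|Fx|_\Pi^p\le(1-\delta^k)|x|_\Pi^p$. Hence $r_p(L)<1$ by (1).

Let $U_t:=\sum_{s<t}c_s+|x_t|_\Pi^2$. The conditional Minkowski inequality and (13) give
$$\mathrm E[U_{t+1}^k\mid\Lambda_0,\dots,\Lambda_{t-1}]\le U_t^k .$$
Therefore $\|\sum_{s<t}c_s\|_k\le U_0=x_0^\top\Pi x_0$. Monotone convergence proves the left inequality.

**The right inequality in (5).** We prove more generally that
$$(\Pi,L)\text{ satisfies (7) and }0\preceq P\preceq\Pi\quad\Longrightarrow\quad x_0^\top\Pi x_0\le\bar J(x_0). \tag{14}$$
Take any admissible input for which the series defining $\bar J(x_0)$ converges, and put $v_t:=\|x_t^\top\Pi x_t\|_k$. Apply the right inequality in (8) at $(x_t,u_t)$, which is independent of $\Lambda_t$. Taking $L^k$ norms and using $P\preceq\Pi$ gives
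$$v_t\le d^2\big(\|c_t\|_k+v_{t+1}\big).$$
Consequently,
$$v_0\le\sum_{t<T}d^{\,2(t+1)}\|c_t\|_k+d^{\,2T}v_T .$$
Since $Q\succ0$, the number $v_T$ is at most a constant times $\|c_T\|_k$. The last term therefore tends to zero, which proves (14).

**Existence.** Choose $\bar\tau>\sum_i\bar J(e_i)$. On the compact convex set $\{P\succeq0:\operatorname{tr}P\le\bar\tau\}$, consider the self-map
$$P\mapsto\min\Big\{1,\frac{\bar\tau}{\operatorname{tr}\Pi(P)}\Big\}\,\Pi(P).$$
It is continuous by Lemma 3, so it has a fixed point $P$. This point satisfies $P\preceq\Pi(P)$. By (14), $\operatorname{tr}\Pi(P)<\bar\tau$. The minimum thus equals $1$, so $P=\Pi(P)$, and $(P,L(P))$ is a solution.

Finally, suppose that $r_p(L_0)<\gamma<1/d$. The input $u_t=-L_0x_t$ has $\|c_t\|_k=O(\gamma^{2t})$, so $\bar J$ is finite everywhere. ∎

### F Proof of Theorem 5

Let $H$ be the $n\times n$ Kronecker power of $\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$. It is symmetric and orthogonal, its trace is zero, and its entries are $\pm n^{-1/2}$. Thus $O:=I-H$ is symmetric and has rank $n/2$. With $i$ and $j$ independent and uniform, let
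$$A=\gamma\sqrt n\,e_ie_j^\top,\qquad B=AO .$$
For a gain $L$, put $D:=I-OL$, so that $F=AD$.

Start from $x_0=e_{i_{-1}}$, where $i_{-1}$ is an independent uniform index. Then $x_t=\zeta_te_{i_{t-1}}$, where
$$\zeta_{t+1}=\gamma\sqrt n\,D_{j_t,i_{t-1}}\,\zeta_t .$$
The pairs $(j_t,i_{t-1})$ are independent and uniform. Averaging over the initial axis determines the growth rate of the matrix product, so
$$r_p(L)^p=\gamma^p\,n^{p/2-2}\sum_{i,j}|D_{ji}|^p. \tag{15}$$
For $L=I$, we have $D=H$, and (15) gives $r_p(I)=\gamma$.

Now let $L$ satisfy (3). Put $W:=\mathrm E[wA^\top\Pi A]\succeq0$ and $R':=(\mathrm Ew)R\succ0$. Then $L=(R'+OWO)^{-1}OW$, and
$$\operatorname{tr}(OL)=\operatorname{tr}\big((R'+OWO)^{-1}OWO\big)\le n/2 .$$
The inequality holds because the last matrix has eigenvalues in $[0,1)$ and rank at most $n/2$.

Hence $\operatorname{tr}D\ge n/2$. By convexity, $\sum_j|D_{jj}|^p\ge n2^{-p}$. Equation (15) gives
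$$r_p(L)^p\ge\gamma^pn^{p/2-1}2^{-p}=(d\gamma/2)^p .$$
∎

### G Proof of Theorem 6

Put $\Pi:=Y^{-1}$, $L:=KY^{-1}$, and $F_i:=A_i-B_iL$. For $|x|_\Pi=1$, define
$$y_i:=|F_ix|_\Pi^2,\qquad\xi_i:=x^\top\Pi X_i\Pi x\ge0 .$$
By the Schur complement, (6) holds if and only if every such $x$ satisfies
$$\sum_if_i\xi_i\le1,\qquad\xi_i\ge k\sigma_j^\theta y_i-\theta\sigma_j^k\quad\text{for all }i\text{ and }1\le j\le h. \tag{16}$$
The last expression is the tangent to $y\mapsto y^k$ at $\sigma_j$, evaluated at $y_i$.

**Feasibility.** Given a solution with predictive costs $J_i$, take
$$Y=\Pi^{-1},\qquad K=LY,\qquad X_i=J_i^\theta\,YF_i^\top\Pi F_iY .$$
Since $y_i\le J_i$, we have $\xi_i=J_i^\theta y_i\ge y_i^k$. By convexity, $y_i^k$ dominates every tangent. Equation (2) gives $\sum_if_i\xi_i\le1$. Thus (16) holds.

**The rate.** Suppose that (16) holds. If $y_i\ge\sigma_j$, then $\xi_i\ge\sigma_j^k$. This includes $j=0$, because $\sigma_0=0$. If $y_i>\sigma_h$, then $\xi_i>\sigma_h^k\ge1/f_i$, which is impossible.

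Each $y_i$ therefore lies in some interval $[\sigma_j,\sigma_{j+1}]$ with $0\le j<h$. Since $\sigma_{j+1}=(1+\varepsilon)\sigma_j+\varepsilon$,
$$y_i\le(1+\varepsilon)\,\xi_i^{1/k}+\varepsilon .$$
Minkowski's inequality gives
$$\Big(\sum_if_iy_i^k\Big)^{1/k}\le1+2\varepsilon\le(1+\varepsilon)^2 .$$
By (1), $r_p(L)\le1+\varepsilon$. The final assertion follows by applying Theorem 4 to $\Lambda/\gamma$. ∎
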